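# Best-in-Class Guarantees for Linear Sequence Prediction: Lattice-Based Hardness under Bounded Noise and Algorithms under Uniform Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantees that an efficient algorithm can offer relative to the best linear sequence predictor with bigram features. Our main result is negative and assumes the hardness of Learning with Errors (LWE). Let binary sequences of length $l$ be labeled by such a predictor, with an inverse-polynomial margin. Let each tag be flipped independently, with an input-dependent probability at most $\eta=l^{-1+\kappa}$, for any fixed $\kappa\in(0,1)$. Then no polynomial-time learner can guarantee Hamming error $\frac12-\eta$, whatever loss function and hypothesis set it uses. With unary features, error $\eta+\epsilon$ is achievable in polynomial time.

We next consider competing, within a factor $\alpha\ge4$, with the best predictor of margin $\gamma$. Under the subexponential hardness of LWE, the time needed is $\exp((\alpha\gamma)^{-\Theta(1)})$ when $\alpha\le1/(\gamma\,\mathrm{polylog}(1/\gamma))$, the tags are binary, and the dimension and length are at most $1/\gamma$. Under that assumption, the factor $O(1/\gamma)$ of Max-Margin Markov Networks is therefore optimal among all polynomial-time algorithms, up to a polylogarithmic term.

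Finally, we show that known, input-independent noise can be overcome without a margin, for features and weights of bounded bit length with a unique best sequence. The time is quasi-polynomial for substitutions given by an invertible matrix, and polynomial for erasures at any constant rate below one.

## 1 Introduction

The classical model for sequence labeling scores an output by a linear function of features of adjacent tags and predicts with the Viterbi algorithm. It underlies Conditional Random Fields (CRFs) [Lafferty et al., 2001], the structured perceptron [Collins, 2002] and Max-Margin Markov Networks (M3N) [Taskar et al., 2003]. If some predictor of this form labels the data perfectly, linear programming finds one.

Mao, Mohri and Zhong [2023] asked which guarantees hold when a structured surrogate loss is minimized over a restricted hypothesis set $\mathcal H$. They showed that a family of losses containing that of M3N is inconsistent. They then introduced new losses with $\mathcal H$-consistency bounds and gave efficient gradient computations for linear hypotheses with Markovian features. Their bounds contain a *minimizability gap* of the surrogate, a term that training cannot reduce.

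This leaves the underlying question open. Suppose that the Bayes predictor is itself linear and that its error is tiny. Does any tractable loss, or any efficient algorithm at all, find a predictor with small error?

For binary classification, the answer is yes under bounded noise, also called Massart noise. If each label is flipped with an unknown probability at most $\eta$, then error $\eta+\epsilon$ is achievable in polynomial time [Diakonikolas, Gouleakis and Tzamos, 2019]. The same holds for binary sequences with unary features, since a random position is then a halfspace example.

We show that, assuming LWE is hard, this guarantee disappears once adjacent tags interact. The achievable error rises from $\eta$ to nearly $\frac12$, that of random guessing. Our reduction is also quantitatively sharp. Under the subexponential form of the assumption, it shows that the inconsistent M3N loss has nearly the best approximation factor available in polynomial time.

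**Previous work.** For halfspaces with bounded noise, Diakonikolas, Kane, Manurangsi and Ren [2022] proved under subexponential LWE that error $\Omega(\eta)$ is unavoidable in polynomial time. No lower bound for halfspaces can go beyond $\eta$, because of the algorithm just cited. Rohatgi et al. [2025] proved that efficient learners of autoregressive linear models amplify misspecification by a factor that grows with the length. They measure error between distributions, and their lower bound on the factor is subpolynomial. In our setting the factor is $l^{1-\kappa}$. Appendix A discusses further work and the origin of our techniques.

**Structure of the paper.** Section 2 introduces the scenario. Section 3 presents the negative result, which also holds when every training sequence has at most one wrong tag, and its consequence for surrogate losses. Section 4 defines *localized max losses* and gives upper and lower bounds on the time needed for a given approximation factor. Section 5 gives algorithms for uniform noise and for missing tags.

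## 2 Preliminaries

**Learning scenario.** The output space is $\mathcal Y=\Delta^l$, where $|\Delta|=r\ge2$. The target loss is the normalized Hamming loss $\ell(z,y)=\frac1l\sum_s1_{z_s\ne y_s}$. The error of a predictor $\mathsf h$ is $\mathcal R(\mathsf h)=\mathbb E[\ell(\mathsf h(x),y)]$.

A learner is a randomized algorithm that receives independent examples. It *runs in time $T$* if it stops within $T$ steps and returns a predictor that can be evaluated in $T$ steps. That predictor need not be linear.

**Hypothesis set.** An input $x$ is given by a table of vectors $\psi(x,a,a',s)\in\mathbb R^d$, for $a,a'\in\Delta$ and $1\le s<l$. We write
$$\Psi(x,y)=\sum_{s=1}^{l-1}\psi(x,y_s,y_{s+1},s),\qquad \mathsf h_w(x)=\operatorname*{argmax}_{y\in\mathcal Y}\ w\cdot\Psi(x,y),$$
with a fixed rule for ties. We let $\mathcal H=\{\mathsf h_w:w\in\mathbb R^d\}$ and $\mathcal R^*_{\mathcal H}=\inf_w\mathcal R(\mathsf h_w)$. Throughout, $w^*$ is a reference vector and $y^*=\mathsf h_{w^*}(x)$.

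**Definition 1** (Margin). *Let $\gamma\in(0,1]$. The vector $w^*$ has margin $\gamma$ if $\|w^*\|\le1$ and, almost surely, all vectors $\psi(x,a,a',s)$ have norm at most one and*
$$\forall z\in\mathcal Y,\qquad w^*\cdot\big(\Psi(x,y^*)-\Psi(x,z)\big)\ge\gamma\,l\,\ell(z,y^*).$$

This is the margin condition of M3N, imposed on the predictions of $w^*$. It places no condition on the observed labels.

**Definition 2** (Bounded noise). *Let $\Delta=\{-1,+1\}$ and $\eta<\frac12$. A distribution has bounded noise of rate $\eta$ if, given $x$, the label is obtained from $y^*$ by flipping the tags independently, tag $s$ with a probability $\eta_s(x)\le\eta$.*

Under bounded noise, $\mathsf h_{w^*}$ is the Bayes predictor. Thus $\mathcal R^*_{\mathcal H}\le\eta$, and the approximation error and the minimizability gap of the target loss are both zero.

**Learning with Errors.** Let $Q=12n^3(3n^2+1)$. Let $\chi$ be the distribution on the integers $k\in[-n,n]$ with weights proportional to $e^{-\pi k^2/(9n)}$. Draw a secret $\sigma\sim\chi^n$.

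The problem $\mathrm{LWE}_n$ is to distinguish independent samples $(a,\,a\cdot\sigma+e\bmod Q)$, with $a$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$, from uniform samples of $\mathbb Z_Q^{n+1}$.

**Assumption 3** (Hardness of LWE). *Polynomial form: for every polynomial $t$ and all large $n$, no randomized circuit of size $t(n)$ solves $\mathrm{LWE}_n$ with advantage $\frac12$. Subexponential form: the same holds for size $2^{n^{c_0}}$, for some constant $c_0\in(0,1)$.*

This is the usual normal form of LWE with a polynomial modulus, after truncation of an exponentially small tail. It is supported by reductions from worst-case lattice problems [Regev, 2009, Applebaum et al., 2009, Peikert et al., 2017].

## 3 Bounded noise

Our negative result holds for binary tags and bigram features, the simplest model in which tags interact.

**Theorem 4 (Negative result for bigram features).** *Let $n$ be sufficiently large, $4n^7\le l\le2^{n/4}$ and $T\le2^{n/4}$. Set $\eta=n^7/l$. Consider distributions with binary tags and $d=(n+1)^2$ for which some $w^*$ has margin $1/(n^{14}l)$. Among them, consider the following two classes:*

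*(a) those with bounded noise of rate $\eta$;*

*(b) those in which $y$ always differs from $y^*$ in at most one position.*

*Suppose that a learner runs in time $T$ and, on every distribution of one of these classes, achieves $\mathcal R(\mathsf h)\le\frac12-\eta$ with probability at least $\frac23$. Then $\mathrm{LWE}_n$ can be solved with advantage $\frac12$ in time $\mathrm{poly}(T,l)$.*

The proof, given in Appendix B, has two parts.

The first part constructs a rare event, which we call a *hit*, defined by a quadratic threshold function of the secret. We build one distribution that sometimes produces hits and another that never does. The second has at least half the density of the first everywhere else. Both can be sampled from LWE examples, by reducing them modulo two different integers. The density bound is what allows weak, independent noise to conceal the hits.

The second part uses the chain. Its scores leave two competitive sequences, which are complementary, and a single hit anywhere decides between them. For a classifier, missing a rare event costs little. Here it reverses every tag.

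**Corollary 5.** *Assume the polynomial form of Assumption 3 and fix $\kappa\in(0,1)$. Consider binary sequences with $d\le l^\kappa$, margin $l^{-1-\kappa}$ and bounded noise of rate $l^{-1+\kappa}$. No learner running in time $\mathrm{poly}(l)$ guarantees error $\frac12-l^{-1+\kappa}$ with probability $\frac23$. The same holds if bounded noise is replaced by at most one wrong tag per sequence.*

*Proof.* Apply Theorem 4 with $l=n^{\lceil14/\kappa\rceil}$. $\square$

The exponent $-1$ of the noise rate is the natural limit. At a rate below $1/(l\cdot\mathrm{poly}(d,\log l))$, a sample large enough for noise-free learning is unlikely to contain any wrong tag.

Appendix B.4 records two extensions. The target loss may be the normalized edit distance. For the Hamming loss, the flip probabilities may also be confined to an interval $[\eta_0,\eta_0+\eta]$ with a known $\eta_0$.

We now state the consequence for surrogate losses. Call a surrogate *tractable* if some algorithm finds, with probability at least $\frac23$ and in time $\mathrm{poly}(l,1/\epsilon)$, a vector $w$ whose surrogate estimation error is at most $\epsilon$. We require this only on the bounded-noise distributions of Corollary 5. The surrogate need not be convex.

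**Corollary 6 (Negative result for tractable surrogates).** *Assume the polynomial form of Assumption 3. Fix $\kappa\in(0,1)$, a tractable surrogate and a polynomial $t$. For infinitely many $l$, there are a bounded-noise distribution as in Corollary 5 and a vector $w$ with surrogate estimation error at most $1/t(l)$ such that*
$$\mathcal R(\mathsf h_w)-\mathcal R^*_{\mathcal H}\ge\tfrac12-2l^{-1+\kappa}.$$

*Proof.* Run the minimization algorithm with $\epsilon=1/t(l)$ and $l=n^{\lceil14/\kappa\rceil}$. By Theorem 4, on some distribution its output has error above $\frac12-l^{-1+\kappa}$ with probability greater than $\frac13$. This event intersects the event that the minimization succeeds. $\square$

Consider any valid bound of the form
$$\mathcal R(\mathsf h_w)-\mathcal R^*_{\mathcal H}\le\Gamma(\text{surrogate estimation error}+\mathcal M),$$
where $\Gamma$ is non-decreasing and $\mathcal M$ is the minimizability gap of the surrogate. On these distributions it must satisfy $\Gamma(1/t(l)+\mathcal M)\ge\frac12-o(1)$. So the bound cannot certify anything better than random guessing, although the Bayes predictor is in $\mathcal H$ and its error tends to zero.

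## 4 Localized max losses

We next ask which multiplicative guarantees are possible. In our normalization, the M3N loss is
$$\mathsf L(w,x,y)=\max_{z\in\mathcal Y}\Big[\ell(z,y)+\frac1{\gamma l}\,w\cdot\big(\Psi(x,z)-\Psi(x,y)\big)\Big].$$

Let $F$ be the set of all vectors $\psi(x,a,a',s)$ in a training sample, and let $\widehat{\mathbb E}$ denote the sample mean. For $\theta\in(0,1]$ and $u\in\mathbb R^d$, define the *localized max loss*
$$\widehat{\mathbb E}[\mathsf L(w,x,y)]+\frac4\gamma\,\Omega_u(w),\qquad\Omega_u(w)=\max_{\psi\in F}\big(|(w-u)\cdot\psi|-\theta\big)_+. \tag{1}$$
It is convex in $w$, and a subgradient is obtained with the Viterbi algorithm.

Our algorithm minimizes (1) over the unit ball for each $u$ that is a sum of fewer than $1/\theta^2$ vectors from $\pm\theta F$. It selects among the results on a validation sample. For $\theta=1$, the only choice is $u=0$ and the penalty vanishes, so the algorithm is M3N with a norm constraint.

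**Theorem 7 (Best-in-class bound for localized max losses).** *Let $\theta\in(0,1]$ and $\epsilon,\delta\in(0,1)$. For any distribution and any $w^*$ with margin $\gamma$, the algorithm returns, with probability at least $1-\delta$, a vector $w$ such that*
$$\mathcal R(\mathsf h_w)\le\Big(3+\frac{8\theta}\gamma\Big)\mathcal R(\mathsf h_{w^*})+\epsilon.$$
*It uses $\big(rdl/(\gamma\epsilon\delta)\big)^{O(1/\theta^2)}$ arithmetic operations.*

No assumption is made on the noise, and the factor does not depend on $l$. Wrong tags change the M3N loss essentially by a linear function of $w$. The penalty keeps $w$ in a region where that function is nearly constant.

The next result shows that the exponential dependence on $1/\theta$ is necessary, even under bounded noise.

**Theorem 8 (Lower bound on the time).** *Assume the subexponential form of Assumption 3. There is a constant $c\in(0,1)$ such that the following holds for every learner, all sufficiently small $\gamma$, and all $\alpha$ with*
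$$4\le\alpha\le\frac1{\gamma\log^{2/c}(1/\gamma)}.$$
*Suppose that the learner achieves $\mathcal R(\mathsf h)\le\alpha\,\mathcal R(\mathsf h_{w^*})+\frac18$ with probability at least $\frac23$ on all distributions with binary tags, $d,l\le1/\gamma$, margin $\gamma$ and bounded noise. Then its worst-case running time on these distributions is at least $\exp((\alpha\gamma)^{-c})$.*

Both proofs are in Appendix C. In the range of Theorem 8, taking $\theta=\alpha\gamma/32$ in Theorem 7 gives the factor $\alpha$ with at most $\exp((\alpha\gamma)^{-3})$ operations. The complexity is therefore $\exp((\alpha\gamma)^{-\Theta(1)})$.

At the upper end of that range, the lower bound is $\exp(\log^2(1/\gamma))$. Thus, under the assumption, no polynomial-time algorithm improves the factor of M3N by more than a polylogarithmic term.

## 5 Uniform noise and missing tags

We now turn to noise that is known and does not depend on the input. Under *uniform noise*, each tag $a$ of $y^*$ is independently replaced by $a'$ with probability $M_{aa'}$, for a known invertible matrix $M$. Let $\lambda$ bound the absolute values of the entries of $M^{-1}$. For binary flips of rate $\eta$, one can take $\lambda=1/(1-2\eta)$.

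Given $x$, the variables $(M^{-1})_{y_sa}$ are unbiased estimates of $1_{y_s^*=a}$, and they are independent across positions.

**With a margin.** The loss correction of Natarajan et al. [2013] already suffices in this case. The CRF loss $\log\sum_ze^{w\cdot(\Psi(x,z)-\Psi(x,y^*))}$ is at least $\log2$ when $\mathsf h_w(x)\ne y^*$. At $w=tw^*$ it is at most $lre^{-t\gamma}$. It is also affine in $\Psi(x,y^*)$, which has an unbiased estimate. Stochastic gradient descent therefore learns in time $\mathrm{poly}(r,d,l,\lambda,1/\gamma,1/\epsilon)$. In particular, the instances of Theorem 4(a) become easy if every flip probability is raised to exactly $\eta$.

**Without a margin.** The argument above fails when the margin is exponentially small. For halfspaces, Blum et al. [1998] overcame this by rescaling the examples. For sequences, the vector that would have to be rescaled is $\Psi(x,y^*)-\Psi(x,z)$. Its norm depends on all tags of $y^*$, so a direct correction of the noise has a variance exponential in $l$.

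In the next two results, the features and $w^*$ are integer vectors with entries bounded by $2^b$, where $b\ge1$. We assume that the maximizer $y^*$ is almost surely unique.

**Theorem 9 (Uniform noise).** *Under these assumptions and uniform noise, there is an algorithm that returns, with probability at least $1-\delta$, a vector $w$ with $\mathbb P[\mathsf h_w(x)\ne y^*]\le\epsilon$. It runs in time*
$$\big(rd(b+\log l)\big)^{O(\log l)}\cdot\mathrm{poly}(\lambda,1/\epsilon,1/\delta).$$

**Theorem 10 (Missing tags).** *Under the same assumptions on the features and $w^*$, suppose that each tag of $y^*$ is independently erased with a known constant probability $\eta<1$. Then the same guarantee is achieved in time $\mathrm{poly}(r,d,b,l,1/\epsilon,1/\delta)$.*

The proofs are in Appendix D. The algorithms learn to fill in an interval from its two end tags, doubling the length at each stage. Once both halves can be filled in, only the middle tag remains to be chosen. This is a halfspace problem that involves three tags of $y^*$.

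Under uniform noise, the errors of one stage are amplified by a polynomial factor in the next, and there are $O(\log l)$ stages. With erasures, the examples on which earlier stages fail can be filtered out in expectation, so the errors only add up.

## 6 Conclusion

Assuming LWE is hard, efficient learners of linear sequence predictors cannot tolerate even very weak input-dependent noise. Under the subexponential form of the assumption, M3N already has nearly the best approximation factor that a polynomial-time algorithm can guarantee in terms of the margin. Stronger best-in-class guarantees thus require conditions on the distribution, and known input-independent noise is one such condition.

Two questions remain open. We do not know whether the time in Theorem 9 can be made polynomial. We also have not determined the exact power of $1/(\alpha\gamma)$ between Theorems 7 and 8.

## References

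B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

J. Aslam and S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*, 1998.

P. Awasthi, A. Mao, M. Mohri and Y. Zhong. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.

M.-F. Balcan and V. Feldman. Statistical active learning algorithms for noise tolerance and differential privacy. *Algorithmica*, 2015.

S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.

A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.

A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

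J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

M. Collins. Discriminative training methods for hidden Markov models. *EMNLP*, 2002.

A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.

I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. *ICML*, 2025.

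C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.

J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.

J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 2009.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

J. Lafferty, A. McCallum and F. Pereira. Conditional random fields. *ICML*, 2001.

A. Mao, M. Mohri and Y. Zhong. Structured prediction with stronger consistency guarantees. *NeurIPS*, 2023.

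M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NIPS*, 2013.

A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NIPS*, 2017.

C. Peikert, O. Regev and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.

Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

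O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A Related work

**Consistency.** $\mathcal H$-consistency bounds are due to Awasthi et al. [2022]. Mohri and Zhong [2026] obtained linear bounds for smooth structured surrogates. Other work studies calibration functions and the number of scores that a consistent convex surrogate needs [Ramaswamy and Agarwal, 2016, Osokin et al., 2017, Finocchiaro et al., 2021, Zhang, 2026]. Those analyses proceed one input at a time, and at that level the Hamming loss is easy. Our obstruction comes from sharing one weight vector across inputs.

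**Hardness with noise.** Agnostic learning of halfspaces is hard even when the best error is small [Guruswami and Raghavendra, 2009, Tiegel, 2023]. For halfspaces, however, an error rate far below $1/d$ is harmless, since a sample of size $O(d)$ is then clean. In Theorem 4 the rate may be any inverse polynomial in $d$. Diakonikolas, Ma, Ren and Tzamos [2025] proved statistical query lower bounds for multi-class linear classifiers under noise matrices that need not be invertible.

Our reduction draws on three earlier ideas. Klivans and Sherstov [2009] expressed lattice decryption through quadratic threshold functions, and part (b) of Theorem 4 places that construction in a chain. Bruna et al. [2021] studied distributions that are periodic in a hidden direction. Nasser and Tiegel [2022] and Diakonikolas, Kane, Manurangsi and Ren [2022] mixed different periods to satisfy the bounded-noise condition. The chain allows us to hide a single rare slab, so that two periods, quadratic features and polynomial hardness suffice.

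**Algorithms.** For halfspaces, trade-offs of the type in Theorem 7 were given by Birnbaum and Shalev-Shwartz [2012] and by Diakonikolas, Kane and Manurangsi [2019]. Daniely et al. [2014] proved nearly matching lower bounds for generalized linear methods. The enumeration of short combinations of examples goes back to Ben-David and Simon [2000].

Lemma 14 below uses the weights of Domingo and Watanabe [2000], and its nearly linear dependence on the tolerance follows an idea of Aslam and Decatur [1998]. Lemma 15 is a form of lossy population recovery [Moitra and Saks, 2013], proved by the analytic method of Polyanskiy et al. [2017] and De et al. [2020]. We include both proofs.

## B Proofs for bounded noise

Set $q=4n$, $p_1=3n^2$ and $p_2=3n^2+1$, so that $Q=qp_1p_2$. Fix a nonzero secret $\sigma\in[-n,n]^n$. A secret drawn from $\chi^n$ is nonzero with probability $1-o(1)$. Write $\bar\sigma=(\sigma,1)$.

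Call $v\in\mathbb Z^{n+1}$ a *hit* if $|v\cdot\bar\sigma|\le n$, and a *miss* if $|v\cdot\bar\sigma|\ge3n$.

### B.1 A chain that detects a hit

**Lemma 11.** *Let $2k+1\le l$, and let $v_1,\dots,v_k$ be vectors of norm $O(n^5)$, each a hit or a miss. There is an input $x$, computable from these vectors without $\sigma$, and a unit vector $w^*\in\mathbb R^{(n+1)^2}$, depending only on $\sigma$, with the following properties for large $n$.*

*Let $\beta^*=+1$ if some $v_i$ is a hit, and $\beta^*=-1$ otherwise. Then $y^*_{2i}=-\beta^*$ for every hit $v_i$, and all other tags of $y^*$ equal $\beta^*$. Moreover, the conditions of Definition 1 hold at $x$ with $\gamma=1/(n^{14}l)$.*

*Proof.* Let $W=\bar\sigma\otimes\bar\sigma$. Let $e_0$ be the last coordinate vector, so that $W\cdot e_0=1$. Define
$$\phi_{2i-1}=\phi_{2i}=v_i\otimes v_i-2n^2e_0\quad(i\le k),\qquad\phi_s=4e_0\quad(2k<s<l),$$
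and let $J_s=W\cdot\phi_s$. The two values $J_s$ attached to $v_i$ equal $(v_i\cdot\bar\sigma)^2-2n^2$. This is at most $-n^2$ for a hit and at least $7n^2$ for a miss. In particular $|J_s|\ge4$ for all $s$.

Define the unnormalized feature map
$$\Psi_0(x,y)=\sum_{s<l}y_sy_{s+1}\phi_s+\Big[\sum_{i\le k}(y_{2i-1}-y_{2i})-y_1\Big]e_0.$$
It is a sum of bigram features, each of norm $O(n^{10})$.

Change variables by setting $z_{2i}=-y_{2i}$ for each hit $v_i$, and $z_s=y_s$ elsewhere. Then
$$W\cdot\Psi_0(x,y)=\sum_{s<l}|J_s|z_sz_{s+1}+\sum_{\text{misses}}(z_{2i-1}-z_{2i})+\sum_{\text{hits}}(z_{2i-1}+z_{2i})-z_1.$$

Let $N$ be the number of hits and $J=\sum_s|J_s|$. The constant sequence $z\equiv\beta$ has score $J+\beta(2N-1)$. Thus $z\equiv\beta^*$ has score $J+|2N-1|$, and the other constant sequence scores at least $2$ less.

Suppose that $z$ has $t\ge1$ sign changes. Each change lowers the first sum by at least $8$. A term of the second sum is at most $2$, and it is nonzero only at a change. Hence the score is at most
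$$J-8t+2t+2N+1\le J+|2N-1|-4.$$

So $z\equiv\beta^*$ is the unique maximizer, with a gap of at least $2$. Divide the features by a fixed integer bound of order $n^{10}$ on their norms, and divide $W$ by $\|W\|\le n^3+1$. For large $n$ the gap is then at least $n^{-14}=\gamma l$. Since $\ell\le1$, the margin condition follows. $\square$

### B.2 Two distributions obtained from LWE

For $i=1,2$, let $U_i$ and $U_i'$ be uniform on $\{0,\dots,p_iq-1\}^n$. Let $e\sim\chi$, with all five variables independent. Put
$$a=U_1+U_2-U_1'-U_2'.$$
Define integers $c$ and $j$ by
$$a\cdot\sigma+e=c+qj,\qquad-q/2<c\le q/2.$$

Let $A$ be the law of $v=(a,-c)$. Since $v\cdot\bar\sigma=qj-e$ and $|e|\le n=q/4$, the integer $j$ is determined by $v$ and $\sigma$. The vector $v$ is a hit if $j=0$ and a miss otherwise. Moreover,
$$|j|\le n^2(p_1+p_2)+1<p_1p_2. \tag{2}$$

Let $B$ be the law produced by the following rejection procedure. Draw $v\sim A$ and a uniform $i\in\{1,2\}$. Accept $v$ if $p_i$ does not divide $j$, and otherwise repeat.

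**Lemma 12.** *The following statements hold.*

1. *Under $A$, a hit has probability at least $1/(28n^5)$.*
2. *Each attempt of the rejection procedure succeeds with probability at least $\frac13$. The law $B$ gives no mass to hits, and $B(v)\ge A(v)/2$ for every miss $v$.*
3. *There are two efficient samplers that do not know $\sigma$ and that, given LWE samples, produce $A$ and $B$. Given uniform samples, the two samplers produce the same law.*
4. *The sampler for $A$ can also return $j\bmod2$. Given uniform samples, the returned bit is uniform and independent of $v$.*

*Proof.* (1) The variable $(U_1+U_2)\cdot\sigma$ takes at most $n^2(p_1+p_2)q\le28n^5$ values. By the Cauchy–Schwarz inequality, it equals its independent copy $(U_1'+U_2')\cdot\sigma$ with probability at least $1/(28n^5)$. In that case $a\cdot\sigma=0$, so $c=e$ and $j=0$.

(2) Choose a coordinate where $\sigma$ is nonzero, and condition on everything except that coordinate of $U_1$. Then $a\cdot\sigma+e$ is uniform over $p_1q$ distinct integers, of which at most $q$ give $j=0$. Thus a hit has probability at most $1/p_1$.

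Let $f(v)$ be the probability that $v$ is accepted. It is zero for a hit. For a miss, (2) and the coprimality of $p_1$ and $p_2$ show that at least one of them does not divide $j$, so $f(v)\ge\frac12$. Therefore $Z=\mathbb E_A[f]$ lies in $[\frac13,1]$, and $B(v)=A(v)f(v)/Z$ has the stated properties.

(3) Take a sample $(a',b')$ and an index $i$. Draw the three uniform vectors other than $U_i$. Then choose the unique $U_i$ for which $a\equiv a'\pmod{p_iq}$. Since $p_iq$ divides $Q$, the residue of $a'$ is uniform. Hence $U_i$ is uniform and independent of the other three vectors.

For an LWE sample, $b'\equiv a\cdot\sigma+e\pmod{p_iq}$. Thus $c$ is the centered residue of $b'$ modulo $q$, and $(b'-c)/q\equiv j\pmod{p_i}$. We obtain $v\sim A$ together with $j\bmod p_i$, which is all that the rejection procedure needs.

For a uniform sample, the three variables $a$, $c$ and $(b'-c)/q\bmod p_i$ are independent, and the last two are uniform. The law of $v$ does not depend on $i$, and acceptance is independent of $v$. Both samplers therefore produce the same law.

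(4) Use the index $i$ for which $p_i$ is even. $\square$

### B.3 Proof of Theorem 4

**Examples for class (a).** Let $k=\lfloor(l-1)/2\rfloor$ and $\rho=\eta/2$. Generate an example as follows.

1. Draw a uniform sign $\beta$.
2. If $\beta=-1$, set $m_1=\dots=m_k=0$. If $\beta=+1$, draw the $m_i$ independently from the Bernoulli distribution of mean $\rho$.
3. Independently for each $i$, draw $v_i$ from $A$ if $m_i=1$, and from $B$ if $m_i=0$.
4. Let $x$ be the input of Lemma 11. Set $y_{2i}=-\beta$ whenever $m_i=1$, and set all other tags to $\beta$.

Call the example *bad* if $\beta=+1$ and there is no hit. By Lemma 12(1), for large $n$ this has probability at most
$$\exp\big(-\rho k/(28n^5)\big)\le e^{-n}.$$
Let $\mathcal D_\sigma$ be the law of $(x,y)$ conditioned on not being bad. We check that it has bounded noise of rate $\eta$. The input determines each $v_i$ up to sign, which does not affect whether it is a hit.

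If $x$ has no hit, then $\beta=-1$ and $y=y^*$.

If $x$ has a hit, then $\beta=+1=\beta^*$, because $B$ produces no hits. Given $\beta=+1$, the pairs $(m_i,v_i)$ are independent. Hence the $m_i$ are independent given $x$. At a hit we have $m_i=1$, so the tag $y_{2i}$ is correct. At a miss, the tag is wrong exactly when $m_i=1$. By Lemma 12(2), this has conditional probability at most
$$\frac{\rho}{\rho+(1-\rho)/2}\le2\rho=\eta.$$
All remaining tags are correct. Together with Lemma 11, this shows that $\mathcal D_\sigma$ belongs to class (a).

**Examples for class (b).** Draw one vector $(a,-c)\sim A$ together with $j\bmod2$. Let $\beta=+1$ if $j$ is even and $\beta=-1$ otherwise. Apply Lemma 11 to the vectors
$$(a,\,-c-qt),\qquad t\text{ even},\quad|t|<p_1p_2.$$
There are $O(n^4)$ of them, and their norms are $O(n^5)$.

The inner product of such a vector with $\bar\sigma$ is $q(j-t)-e$. It is therefore a hit if $t=j$ and a miss otherwise. By (2), there is exactly one hit when $\beta=+1$, and there is none when $\beta=-1$.

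Let $y$ be the constant sequence $\beta$. It differs from $y^*$ in at most one position, so the resulting law $\mathcal D_\sigma$ belongs to class (b).

**The distinguisher.** Given samples of unknown type, generate examples of the relevant class with the samplers of Lemma 12. Run the learner for at most $T$ steps. Estimate the error of its predictor to within $\eta/4$, with confidence $0.99$, on $O(1/\eta^2)$ new examples. Any evaluation that exceeds $T$ steps is replaced by a fixed prediction. Answer "LWE" if the learner stopped and the estimate is at most $\frac12-\frac\eta2$.

Stop each rejection procedure after $3n$ attempts. In both cases it then fails with probability at most $(2/3)^{3n}\le e^{-n}$. In total, $O(l(T+l^2))=O(2^{3n/4})$ vectors are generated. Thus failed procedures and bad examples have total probability $o(1)$, and the running time is $\mathrm{poly}(T,l)$.

With LWE samples, the examples are within total variation distance $o(1)$ of independent draws from $\mathcal D_\sigma$. The answer is then "LWE" with probability at least $\frac23-0.01-o(1)$.

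With uniform samples, Lemma 12(3) and (4) show that $\beta$ is uniform and that $x$ is independent of $(\beta,y)$. Write $\boldsymbol\beta$ for the constant sequence $\beta$. For every predictor, the triangle inequality gives
$$\mathcal R(\mathsf h)\ge\mathbb E[\ell(\mathsf h(x),\boldsymbol\beta)]-\mathbb E[\ell(y,\boldsymbol\beta)]\ge\frac12-\frac{\rho k}{2l}\ge\frac12-\frac\eta8. \tag{3}$$
For class (b), the subtracted term is zero. The answer is then "LWE" with probability at most $0.01+o(1)$.

The advantage exceeds $\frac12$ for large $n$. $\square$

### B.4 Two extensions

**Edit distance.** The normalized edit distance is an efficiently computable metric. It is at most $\ell$, and it equals one between the two constant sequences. Hence (3), and with it Theorem 4, also holds for that target loss.

**Nearly uniform rates.** Fix a rational $\eta_0<\frac12$. In the examples for class (a), flip every tag once more, independently with probability $\eta_0$. The flips remain independent given $x$, and their probabilities now lie in $[\eta_0,\eta_0+\eta]$.

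With uniform samples, $y$ is still independent of $x$. We have $|\mathbb E[y_s]|\le\rho$ at the positions $2,4,\dots,2k$ and $\mathbb E[y_s]=0$ elsewhere. So every predictor has Hamming error at least $\frac12-\frac\eta8$, and the same distinguisher applies.

## C Proofs for localized max losses

### C.1 Proof of Theorem 7

**One center is close to $w^*$.** Start from $u=0$. While some $\psi\in\pm F$ satisfies $(w^*-u)\cdot\psi>\theta$, add $\theta\psi$ to $u$. Each step lowers $\|w^*-u\|^2$ by more than $\theta^2$, so there are fewer than $1/\theta^2$ steps.

The final $u$ is therefore among those tried by the algorithm. It satisfies $\Omega_u(w^*)=0$. Hence, for all $w$ and all $\psi\in F$,
$$|(w^*-w)\cdot\psi|\le2\theta+\Omega_u(w). \tag{4}$$

**The effect of wrong tags.** Let
$$\widehat R=\widehat{\mathbb E}[\ell(y,y^*)],\qquad\xi=\frac1{\gamma l}\,\widehat{\mathbb E}\big[\Psi(x,y^*)-\Psi(x,y)\big].$$
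Since $|\ell(z,y)-\ell(z,y^*)|\le\ell(y,y^*)$, every $w$ satisfies
$$\Big|\widehat{\mathbb E}[\mathsf L(w,x,y)]-\widehat{\mathbb E}[\mathsf L(w,x,y^*)]-w\cdot\xi\Big|\le\widehat R. \tag{5}$$

A wrong tag affects at most two bigrams. So $\Psi(x,y^*)-\Psi(x,y)$ is a signed sum of at most $4l\,\ell(y,y^*)$ members of $F$. Using (4) and $\widehat R\le1$, we get
$$(w^*-w)\cdot\xi\le\frac{8\theta}\gamma\widehat R+\frac4\gamma\Omega_u(w). \tag{6}$$

Let $\widehat w$ minimize (1) over the unit ball to within $\epsilon/4$. The margin condition gives $\mathsf L(w^*,x,y^*)=0$. Applying (5) at $\widehat w$ and at $w^*$, and then (6), we obtain
$$\begin{aligned}
\widehat{\mathbb E}[\mathsf L(\widehat w,x,y^*)]
&\le\widehat{\mathbb E}[\mathsf L(\widehat w,x,y)]-\widehat w\cdot\xi+\widehat R\\
&\le\widehat{\mathbb E}[\mathsf L(w^*,x,y)]+\frac\epsilon4-\frac4\gamma\Omega_u(\widehat w)-\widehat w\cdot\xi+\widehat R\\
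&\le(w^*-\widehat w)\cdot\xi-\frac4\gamma\Omega_u(\widehat w)+2\widehat R+\frac\epsilon4\\
&\le\Big(2+\frac{8\theta}\gamma\Big)\widehat R+\frac\epsilon4.
\end{aligned}$$

**Generalization.** On the unit ball, $\mathsf L(\cdot,x,y^*)$ is $(2/\gamma)$-Lipschitz and takes values in $[0,1+2/\gamma]$. Apply Hoeffding's inequality on a net of the ball. With probability at least $1-\delta/2$, a sample of size $\mathrm{poly}(d,1/\gamma,1/\epsilon,\log(1/\delta))$ ensures two properties:

- The sample mean of $\mathsf L(w,x,y^*)$ is within $\epsilon/4$ of its expectation for all $w$ in the ball.
- $(2+8/\gamma)\,|\widehat R-\mathcal R(\mathsf h_{w^*})|\le\epsilon/4$.

Taking $z=\mathsf h_w(x)$ in the definition of $\mathsf L$ shows that $\ell(\mathsf h_w(x),y^*)\le\mathsf L(w,x,y^*)$. By the triangle inequality,
$$\mathcal R(\mathsf h_{\widehat w})\le\mathcal R(\mathsf h_{w^*})+\mathbb E[\mathsf L(\widehat w,x,y^*)]\le\Big(3+\frac{8\theta}\gamma\Big)\mathcal R(\mathsf h_{w^*})+\frac{3\epsilon}4.$$

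**Selection and running time.** There are at most $(2|F|+1)^{1/\theta^2}$ centers. A validation sample of size $O(\epsilon^{-2}\theta^{-2}\log(2|F|/\delta))$ selects a candidate within $\epsilon/4$ of the best, with probability at least $1-\delta/2$. Each objective (1) is convex and $(6/\gamma)$-Lipschitz, so $O(1/(\gamma\epsilon)^2)$ projected subgradient steps suffice for each center. $\square$

### C.2 Proof of Theorem 8

Let $c=c_0/42$ and $\theta=\alpha\gamma$. The upper bound on $\alpha$ gives $1/\gamma\le\exp(\theta^{-c})$. In particular, $\theta\to0$ as $\gamma\to0$. Set
$$n=\big\lfloor(8\theta)^{-1/21}\big\rfloor,\qquad l=\big\lfloor1/(n^{14}\gamma)\big\rfloor.$$
Since $n^{21}\gamma\le1/(8\alpha)$, we have $l\ge1/(2n^{14}\gamma)$ and
$$\eta=\frac{n^7}l\le\frac1{4\alpha}\le\frac1{16}.$$

The distributions of Theorem 4(a) with these parameters have margin $\gamma$ and satisfy $d,l\le1/\gamma$. On them, the learner achieves error at most
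$$\alpha\eta+\tfrac18\le\tfrac38\le\tfrac12-\eta.$$

Suppose that its running time satisfies $T<\exp(\theta^{-c})$. Then $T$ and $l$ are both at most $\exp(O(n^{c_0/2}))$, which is below $2^{n/4}$ for large $n$. Theorem 4 yields a circuit of size $\exp(O(n^{c_0/2}))$ that solves $\mathrm{LWE}_n$ with advantage $\frac12$. This contradicts the assumption. $\square$

## D Proofs for uniform noise and missing tags

A *statistical query* of tolerance $\tau$ to a measure $\mu$ specifies a function $\varphi$ with $|\varphi|\le1$ and returns $\int\varphi\,d\mu$ to within $\tau$. We use the following known result.

**Theorem 13** (Blum et al. [1998], Dunagan and Vempala [2008]; see also Balcan and Feldman [2015]). *Consider a homogeneous halfspace in $\mathbb R^d$ with $b'$-bit integer weights, and any distribution on $b'$-bit integer vectors off its boundary. There is an algorithm that uses only statistical queries of tolerance $\tau_0=1/\mathrm{poly}(d,b')$ to the labeled distribution and returns, with probability at least $1-\delta$, a classifier of error at most $1/20$. The algorithm, its queries and its output run in time $\mathrm{poly}(d,b',\log(1/\delta))$.*

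Below, $b'=O(b+\log l)$ and $\Lambda=3/\tau_0$, where we may assume $\tau_0\le1$. Every estimate uses new examples. Confidence parameters are chosen so that a union bound covers all estimates and all calls to Theorem 13, which costs only logarithmic factors.

### D.1 Learning a comparator

A *comparator* is a predicate $C$ on $\mathbb Z^d$ such that $C(v)$ and $C(-v)$ are never both true.

**Lemma 14.** *Let $\mu$ be a measure of mass at most one on $b'$-bit integer vectors $v$ with $w^*\cdot v>0$. Using statistical queries of tolerance $\tau$ to $\mu$, one can find a comparator $C$ with $\mu(\{v:C(v)\text{ is false}\})\le\Lambda\tau$. The time is $\mathrm{poly}(d,b',1/\tau,\log(1/\delta))$, and the success probability is at least $1-\delta$.*

*Proof.* We maintain classifiers $g_1,\dots,g_t$ with values $\pm1$. Let $o_i(v)=+1$ if $g_i(v)=+1$ and $g_i(-v)=-1$, and let $o_i(v)=-1$ otherwise. Put
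$$S(v)=\sum_{i\le t}o_i(v),\qquad\omega(k)=\min(1,2^{-k}),\qquad Z=\int\omega(S)\,d\mu.$$

In each round, obtain an estimate $\widehat Z$ of $Z$. If $\widehat Z<2\tau/\tau_0$, stop. Define $C(v)$ to be true when $\sum_i(g_i(v)-g_i(-v))>0$. This is a comparator. If $C(v)$ is false, then $S(v)\le0$ and so $\omega(S(v))=1$. The measure of such $v$ is thus at most $Z\le\Lambda\tau$.

Otherwise $Z\ge\tau$. Let $\nu=\omega(S)\mu/Z$. A query to $\nu$ is answered by estimating $\int\varphi\,\omega(S)\,d\mu$ and dividing by $\widehat Z$. The error is at most $2\tau/\widehat Z\le\tau_0$.

Apply Theorem 13 to the labeled example $(\varsigma v,\varsigma)$, where $v\sim\nu$ and $\varsigma$ is a uniform sign. This gives a classifier $g_{t+1}$ with $\nu(o_{t+1}=-1)\le1/10$.

To bound the number of rounds, let $\Phi(k)=\sum_{k'\ge k}\omega(k')$. Then
$$\Phi\ge0,\qquad\Phi(0)=2,\qquad\Phi(k+1)=\Phi(k)-\omega(k),\qquad\Phi(k-1)\le\Phi(k)+2\omega(k).$$
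Each round lowers $\int\Phi(S)\,d\mu$ by at least $(0.9-0.2)Z\ge0.7\tau$. There are thus at most $3/\tau$ rounds. $\square$

### D.2 Filling in intervals

Add positions $0$ and $l+1$ that carry a fixed known tag, and give the two new edges zero features. Build a binary tree of intervals with root $[0,l+1]$. An interval $I=[i,k]$ with $k>i+1$ has midpoint $j=\lfloor(i+k)/2\rfloor$ and children $I_1=[i,j]$ and $I_2=[j,k]$. The tree has $l$ internal nodes and height $H=\lceil\log_2(l+1)\rceil$. Let $\Psi_I$ denote the sum of the features on the edges of $I$.

For each node we construct a rule $f_I(x,a,a')$ that returns a string on $I$ with end tags $a$ and $a'$. The rule is *correct at $x$* if it returns the restriction $y_I^*$ when given the true end tags. Let $e_I$ be the probability that it is not correct. At a leaf, the end tags determine the string, so $e_I=0$.

At an internal node, let $z_{a,t,a'}(x)$ be the string obtained by joining $f_{I_1}(x,a,t)$ and $f_{I_2}(x,t,a')$. Define
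$$v_{a,t,t',a'}(x)=\Psi_I(x,z_{a,t,a'})-\Psi_I(x,z_{a,t',a'}).$$
Given a comparator $C_I$, the rule $f_I$ returns $z_{a,t,a'}$ if $C_I(v_{a,t,t',a'})$ is true for all $t'\ne t$. At most one $t$ has this property. If none has, the rule uses a fixed $t$. All rules can be evaluated from the leaves upward, with $O(lr^4)$ comparator calls.

Define a measure $\mu_I$ as follows. Draw $x$, let $(a,t,a')=(y_i^*,y_j^*,y_k^*)$, and draw $t'$ uniformly from $\Delta\setminus\{t\}$. Then $\mu_I$ is the law of $v_{a,t,t',a'}(x)$ restricted, without normalization, to the event that both children are correct.

On that event $z_{a,t,a'}=y_I^*$. Substituting $z_{a,t',a'}$ for it changes $y^*$ only strictly inside $I$, and strictly lowers the score. Hence $\mu_I$ is supported on vectors with $w^*\cdot v>0$.

Suppose that we can answer statistical queries to $\mu_I$ with tolerance $\tau_I$. Lemma 14 and a union bound over $t'$ then give
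$$e_I\le e_{I_1}+e_{I_2}+r\Lambda\tau_I. \tag{7}$$

**From the root rule to a weight vector.** Draw
$$m_0=O\Big(\frac{d(b+\log(dl))+\log(1/\delta)}\epsilon\Big)$$
new inputs, and label them with the root rule. If $e_{\mathrm{root}}\le\delta/(3m_0)$, then all these labels equal $y^*$ with probability at least $1-\delta/3$.

In that case, $w^*$ satisfies the linear constraints $\|w\|_\infty\le2^b$ and
$$w\cdot\big(\Psi(x,y^*)-\Psi(x,z)\big)\ge1\qquad\text{for all these }x\text{ and all }z\ne y^*.$$
Computing the two best sequences by dynamic programming gives a separation oracle. The ellipsoid method therefore finds a solution in polynomial time [Grötschel et al., 1988].

Round this solution to a grid of spacing $1/(4dl2^b)$. Each left-hand side remains at least $\frac12$, so the rounded vector predicts all $m_0$ labels correctly. The logarithm of the size of the grid is $O(d(b+\log(dl)))$. By a union bound, with probability at least $1-\delta/3$, every grid vector that is correct on these inputs satisfies $\mathbb P[\mathsf h_w(x)\ne y^*]\le\epsilon$.

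It remains to achieve $e_{\mathrm{root}}\le\delta/(3m_0)$, with probability at least $1-\delta/3$, in each noise model.

### D.3 Proof of Theorem 9

For a query $\varphi$, put
$$\bar\varphi_{a,t,a'}(x)=\frac1{r-1}\sum_{t'\ne t}\varphi\big(v_{a,t,t',a'}(x)\big).$$
Since the noise is independent across positions, the observable variable
$$\sum_{a,t,a'}(M^{-1})_{y_ia}(M^{-1})_{y_jt}(M^{-1})_{y_ka'}\,\bar\varphi_{a,t,a'}(x)$$
has expectation $\mathbb E[\bar\varphi_{y_i^*,y_j^*,y_k^*}(x)]$. At the two added positions, we use the exact indicator in place of the entry of $M^{-1}$.

This variable is bounded by $r^3\max(1,\lambda)^3$. Its expectation differs from $\int\varphi\,d\mu_I$ by at most $e_{I_1}+e_{I_2}$. We estimate it to within $\tau$, for a value $\tau$ fixed below.

Let $\epsilon_h=(5r\Lambda)^h\tau$. We show by induction that a node of height $h$ has $e_I\le\epsilon_h$. This is clear at the leaves. At an internal node, the induction hypothesis shows that the queries have tolerance $2\epsilon_{h-1}+\tau\le3\epsilon_{h-1}$. Taking $\tau_I=3\epsilon_{h-1}$ in (7) gives
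$$e_I\le(2+3r\Lambda)\epsilon_{h-1}\le\epsilon_h.$$

It suffices to take $\tau=(5r\Lambda)^{-H}\delta/(3m_0)$. The total time is polynomial in $r,d,b,l,\lambda$ and $1/\tau$, which gives the stated bound. $\square$

### D.4 Proof of Theorem 10

**Lemma 15.** *Let $\eta\in[0,1)$ and $D\ge1$. There is an efficiently computable function $\Upsilon$ on the nonnegative integers, with $|\Upsilon|\le3^D$, such that for every $N\ge0$ and $K\sim\mathrm{Binomial}(N,1-\eta)$,*
$$\big|\mathbb E[\Upsilon(K)]-1_{N=0}\big|\le\frac{\eta^D}{1-\eta}.$$

*Proof.* Let $\zeta(u)=(1+\eta)u/(1+\eta u)$. Writing $[u^i]$ for a Taylor coefficient at zero, define
$$\Upsilon(k)=\sum_{i<D}(-\eta)^i\,[u^i]\,\zeta(u)^k.$$
On the circle $|u|=\frac13$ we have $|\zeta(u)|\le1$. Cauchy's estimate gives $|\Upsilon(k)|\le\sum_{i<D}3^i\le3^D$.

Next, let
$$G(u)=\mathbb E[\zeta(u)^K]=\big(\eta+(1-\eta)\zeta(u)\big)^N=\Big(\frac{u+\eta}{1+\eta u}\Big)^N.$$
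This function is bounded by one on the unit disk, so its Taylor coefficients have modulus at most one. The number $\mathbb E[\Upsilon(K)]$ is the sum of the first $D$ terms of its Taylor series at $u=-\eta$. The full series equals $G(-\eta)=1_{N=0}$, and the remainder is at most $\eta^D/(1-\eta)$. $\square$

Both children of $I$ are correct exactly when $y_I^*=z_{a,t,a'}(x)$ for some triple $(a,t,a')$. That triple is then $(y_i^*,y_j^*,y_k^*)$. Therefore
$$\int\varphi\,d\mu_I=\mathbb E\Big[\sum_{a,t,a'}1_{y_I^*=z_{a,t,a'}(x)}\ \bar\varphi_{a,t,a'}(x)\Big].$$

We erase the two added positions ourselves with probability $\eta$, so that all positions are treated alike. Suppose that a candidate string differs from $y_I^*$ in $N$ positions. Given $x$, the number $K$ of visible disagreements then has law $\mathrm{Binomial}(N,1-\eta)$.

Replace each indicator above by the corresponding $\Upsilon(K)$. Choose $D=O(\log(r/\tau))$ so that $r^3\eta^D/(1-\eta)\le\tau/2$, where the implied constant depends on $\eta$. The resulting variable has bias at most $\tau/2$, and it is bounded by $r^33^D=\mathrm{poly}(r/\tau)$. Averaging polynomially many copies answers the query with tolerance $\tau$, whatever the errors of the children are.

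Thus (7) holds with $\tau_I=\tau$ at every node. Summing over the $l$ internal nodes gives $e_{\mathrm{root}}\le lr\Lambda\tau$. Taking $\tau=\delta/(3m_0lr\Lambda)$ completes the proof. $\square$
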